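# A Crossover Algorithm for LP with Parallel Depth $O(n^{\varepsilon})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for linear programming increasingly run on parallel hardware, but crossover, which turns an optimal solution into an optimal vertex, remains sequential. The crossover of Liu and Lu takes up to $n$ consecutive push steps, each solving a least squares problem. In this paper, we show that for every fixed $\varepsilon>0$, crossover can be performed in expected parallel depth $O(n^\varepsilon)$ with polynomially many processors. The output is an exact optimal basis of the original LP. The bound holds in exact real arithmetic, with no assumption on degeneracy, conditioning, or the size of the data. The algorithm first moves to a point where the variables lie on widely separated scales, so that each constraint essentially involves only a constant number of them. It then fixes a small set of variables so that many others can be pushed to their bounds together.

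## 1 Introduction

Linear programming (LP) is now often solved by interior point methods (IPMs) or by first-order methods such as the primal-dual hybrid gradient method (PDHG). Both parallelize well, and both may stop in the relative interior of the optimal face. Many applications need a vertex, so solvers finish with a crossover procedure.

Crossover algorithms in the framework of Megiddo (1991) repeatedly choose a direction in the current face and follow it until a constraint becomes tight. Liu and Lu (2024) obtain these directions from ordinary least squares (OLS) problems suggested by the spiral dynamics of PDHG. Their complexity theorem states that, with probability one, at most $n$ push steps suffice for an LP with $n$ variables. Each step needs the outcome of the previous one. We ask how short this chain of dependent computations can be made.

Our first contribution is geometric (Section 2). From any feasible point, one can quickly reach a point and a coordinate system in which every constraint has only constantly many significant coefficients on a large set of variables. The same holds for every short linear combination of constraints. In these coordinates, conflicts between simultaneous pushes form a sparse covering system, and we show how to remove them in polylogarithmic depth.

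Our second contribution is a crossover algorithm of expected depth $O(n^\varepsilon)$, for every fixed $\varepsilon>0$ (Theorem 7). The number of consecutive rounds of least squares computations thus falls from $n$ to below every fixed power of $n$. The improvement concerns depth. The total work is polynomial, with a degree that grows as $\varepsilon$ decreases.

**Organization of the paper.** Section 1.1 discusses earlier work. Section 2 develops the geometric and combinatorial tools. Section 3 gives the algorithm and its complexity, and Section 4 lists open questions. All proofs are in the appendices.

**Notations.** Products, quotients and inequalities of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We fix an integer $r\ge15$ and write $\ell=\ln n$. Implicit constants may depend on $r$, and $n$ is assumed large. A positive number is *moderate* if it is at least $\exp(-\ell^{O(1)})$, and *negligible* if it is at most $\exp(-n^{\Omega(1)})$. For a set family $\mathcal F$, let $w_p(\mathcal F)=\sum_{S\in\mathcal F}p^{|S|}$.

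We use a parallel machine with $n^{O(1)}$ processors, unit-cost real arithmetic (including comparisons and square roots), and uniform and Gaussian random numbers. An algorithm is *fast* if its depth is $\ell^{O(1)}$. Ranks, linear systems and least squares problems have fast algorithms (Csanky, 1976; Mulmuley, 1987).

### 1.1 Related Work

**Crossover.** Megiddo (1991) gave a strongly polynomial algorithm that recovers an optimal basis from an optimal primal-dual pair. Bixby and Saltzman (1994) and Andersen and Ye (1996) developed practical versions. Beling and Megiddo (1998) and van den Brand (2020) reduce the total work by fast matrix multiplication, while keeping linearly many pivots. Rothberg (2025a,b, 2026) studies the sequential bottleneck of crossover experimentally. The primal push is the algorithmic form of Carathéodory's theorem, also studied by Maalouf et al. (2019) and Cosentino et al. (2020). We keep the three-part framework of Liu and Lu (2024) and replace the push steps.

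**Parallel algorithms.** LP is P-hard (Dobkin et al., 1979). For a matrix of rank $m$, the IPM of Lee and Sidford (2014) takes about $\sqrt m$ iterations, times a factor depending on the accuracy. Our bound has no such factor.

Our descent uses the approximate John ellipsoids of Cohen et al. (2019). It is related to John's walk (Gustafson and Narayanan, 2018) and to the Gaussian walk of Lovett and Meka (2012). Separating variables by scale is familiar from Vavasis and Ye (1996). Our conflict removal is inspired by degree reduction for maximal independent sets (Luby, 1986; Kelsen, 1992), and uses exchangeability of samples in the spirit of Clarkson (1995). The duality between light covers and spread weights in Appendix C is that of Talagrand (2010).

## 2 Scale Separation on a Face

For a subspace $V\subseteq\mathbb R^N$ of dimension $d$, with $N\le n$, let
$$P(V)=(\mathbf 1+V)\cap\mathbb R^N_+ .$$
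After rescaling, the current primal or dual face has this form. We seek a point of $P(V)$ at which many coordinates, linearly independent as functionals on $V$, are exactly zero.

### 2.1 Preliminaries

We use three known results.

* **(F1)** (Cohen et al., 2019, Theorem 3.2.) Let $a_1,\dots,a_N$ span $\mathbb R^D$ and let $\delta\in(0,1)$. Then $O(\delta^{-1}\log N)$ rounds of leverage score computations give $w\ge0$ with $\sum_e w_e=D$ and $a_e^\top(\sum_i w_ia_ia_i^\top)^{-1}a_e\le1+\delta$ for all $e$.
* **(F2)** (Leverage score sampling; see Cohen et al., 2015.) Let $M$ have $O(n)$ rows $m_i$, with leverage scores $t_i$. Keep each row independently with probability $p_i\ge\min\{1,C\ell t_i\}$, where $C$ is a large constant. With probability at least $1-1/n$, we have $\sum_{i\text{ kept}}(m_i^\top v)^2/p_i\ge\frac12\|Mv\|_2^2$ for all $v$.
* **(F3)** (Khuller et al., 1994.) In a vertex-weighted hypergraph with $n^{O(1)}$ edges of size at most $t=O(1)$, a fast algorithm finds a vertex cover within a factor $2t$ of the minimum weight.

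### 2.2 Descent and Charts

Set
$$L=\lceil n^{1/r}\rceil,\qquad \lambda=L^3,\qquad \rho=\ell^2\sqrt\lambda .$$
For $x>0$, let $\|v\|_x=\|v/x\|_2$. Let $\mathrm{vol}_V(x)$ be the square root of the Gram determinant, in this norm, of a fixed basis of $V$. Our first tool approaches the boundary at nearly the same speed in almost all directions.

**Proposition 1 (Descent).** *Let $x>0$ and $\dim V=D\geq1$. In depth $\lambda^4\ell^{O(1)}$, one can compute $x'\in x+V$ such that, with probability at least $1-1/n$,*
$$e^{-\lambda-\rho}x\le x'\le e^{\rho}x,\qquad \mathrm{vol}_V(x')\ge e^{(\lambda-\rho)D}\,\mathrm{vol}_V(x).$$

Appendix A contains the proof.

Consider an affine map from $\mathbb R^W$ to $\mathbf 1+V$. Its $N$ coordinates are affine functions of $y\in\mathbb R^W$, which we call *rows*. A row is *satisfied* where it is nonnegative. For an affine function $f$, let $f_q$ be the coefficient of $y_q$, and let $\|f\|=\max_q|f_q|$.

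**Definition 2 (Chart).** A *chart of order $\kappa$* is such a map together with:

* a set $U\subseteq W$ and, for each $q\in U$, a row called its *pivot* that is a positive multiple of $y_q$;
* a set $E$ of *live* rows, containing the pivots;
* a family $\mathcal F$ of subsets of $U$, of sizes between $2$ and $r$;
* a moderate $\tau<1$ and a rate $p$ with $n^{-1/r}\ell^{-O(1)}\le p\le n^{-1/r}$.

Call $y$ *admissible* if $y\le(1+\tau)\mathbf 1$ and $\{q:y_q<1-\tau\}$ is a subset of $U$ containing no member of $\mathcal F$. We require:

* **(C1)** $f(\mathbf 1)\ge\tau\|f\|$ for every $f\in E$.
* **(C2)** For each set $K$ of at most $\kappa$ live rows, we are given $H(K)\subseteq U$ of size $O(1)$ such that $|f_q|\le\nu\|f\|$ for all $f\in\operatorname{span}K$ and $q\in U\setminus H(K)$. Here $\nu$ is negligible.
* **(C3)** An admissible point that satisfies the live rows satisfies all rows.
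* **(C4)** $w_p(\mathcal F)\le p|U|/\ell$.

**Proposition 3 (Finding a chart).** *Fix $\kappa$ and let $d\ge n^{4/r}$. In depth $n^{13/r}\ell^{O(1)}$, with probability $1-o(1)$, one can compute a chart of order $\kappa$ with $|U|\ge d/\ell^{O(1)}$.*

Appendix B contains the proof. The construction alternates descent with freezing random coordinates, so the time at which a coordinate is frozen determines its scale. These times are too random for the largest terms of many rows to have equal scales.

### 2.3 Removing Conflicts

If all live rows are pivots, then (C3) and (C4) let us set about $p|U|$ variables to zero at once. The next example shows how other rows can be eliminated.

**Example 4.** Consider $y\ge0$ with $y_i+y_j\ge1/2$ for all $i\ne j$. From $y=\mathbf 1$, any one variable can be pushed to zero, but no two can. After we fix $y_1=0$, every other variable is blocked at $1/2$. The constraints among those variables are then redundant with room to spare, so all of them can be pushed together.

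A *covering system* on $U$ consists of inequalities $\sum_{q\in S}a_qy_q\ge1$ with $a_q>0$ and $2\le|S|\le r$. We call $S$ the *support*. A *placement* assigns nonnegative levels to some variables. It is *feasible with margin $\mu$* if every inequality whose support is entirely placed has left side at least $1+\mu$. It *blocks $q$ at level $t$ with margin $\mu$* if some inequality containing $q$, with all its other variables placed, has left side at most $1-\mu$ when $y_q=t$.

**Proposition 5 (Blocking levels).** *Consider a covering system with $n^{O(1)}$ inequalities and $|U|\le n$. Let $p\le n^{-1/r}$ and $p|U|\ge n^{1/r}$. There is a fast algorithm that draws a fixed number, at most $p|U|$, of independent uniform elements of $U$, forming a set $\Sigma$. With probability $1-o(1)$, it outputs a vector $b\ge0$, a list of $\ell^{O(1)}$ placements of variables in $\Sigma$, and a family $\mathcal F^*$ of nonempty sets of size at most $r$, such that:*

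1. *every listed placement is feasible with margin $\mu$;*
2. *every $q$ with $b_q>0$ is blocked at level $b_q$ with margin $\mu$ by a listed placement;*
3. *every inequality has left side at least $1+\mu$ at $b$, or its support contains a member of $\mathcal F^*$;*
4. *$w_{p^*}(\mathcal F^*)\le p^*|U|/\ell$.*

*Here $\mu\le1$ is moderate and $p\ell^{-O(1)}\le p^*\le p$.*

Appendix C contains the proof. The listed placements need not be compatible with each other. We use only one of them, at the cost of a polylogarithmic factor in the number of variables.

**Proposition 6 (Eliminating rows).** *Fix $\kappa\ge r+1$. Given a chart of order $\kappa+r(\kappa+2)$ with $|U|\ge n^{3/r}$, a fast algorithm computes, with probability $\Omega(1)$, a chart of order $\kappa$ with the following properties. The size of $U$ falls by a factor of at most $\ell^{O(1)}$. The number of live non-pivot rows is multiplied by at most $\ell n^{-1/r}$.*

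Appendix D contains the proof.

## 3 Crossover by Block Pushes

Consider
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank. As in Liu and Lu (2024), we are given an optimal pair $(x,s)$.

### 3.1 Crossover Framework

For $z\ge0$ and a subspace $\mathcal L\subseteq\mathbb R^n$, define
$$V(z)=\{(v_i/z_i)_{i\in\operatorname{supp}z}: v\in\mathcal L,\ \operatorname{supp}v\subseteq\operatorname{supp}z\}.$$

> **Algorithm 1: Parallel Crossover**
>
> For $(z,\mathcal L)=(x,\ker A)$ and for $(z,\mathcal L)=(s,\operatorname{im}A^\top)$, repeat while $d=\dim V(z)>0$:
>
> 1. If $d<n^{4/r}$, choose a nonzero $v\in V(z)$ and an index $i$ maximizing $|v_i|$. Set $u=\mathbf 1-v/v_i$.
> 2. Otherwise, make a *block push*:
>    * Compute a chart of sufficiently large constant order by Proposition 3.
>    * Apply Proposition 6 a total of $r+1$ times.
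>    * Put each element of $U$ into $X$ with probability $p$. Delete one element from each member of $\mathcal F$ contained in $X$.
>    * Let $u$ be the image, under the chart, of the point that is $0$ on $X$ and $1$ elsewhere.
> 3. If a point $u\in P(V(z))$ was produced, multiply $z$ by $u$ on its support.
>
> Finally, extend $\operatorname{supp}x$ to a basis within $\{i:s_i=0\}$.

**Primal push.** The first pass preserves primal feasibility and all zeros of $x$. It ends when the columns in $\operatorname{supp}x$ are independent.

**Dual push.** The second pass preserves dual feasibility and all zeros of $s$. It ends when the columns with $s_i=0$ have rank $m$.

**Linear independence check.** List the columns with $s_i=0$, putting $\operatorname{supp}x$ first. Compute the ranks of all prefixes in parallel, and keep the columns at which the rank increases.

**Complexity results.**

**Theorem 7.** *Fix $\varepsilon\in(0,1]$. There is a randomized algorithm that, given any real LP as above and an optimal primal-dual pair, terminates with probability one and outputs an optimal basis and its primal and dual vertex solutions. It uses $n^{O_\varepsilon(1)}$ processors and has expected depth $O_\varepsilon(n^\varepsilon)$. In particular, it uses $O_\varepsilon(n^\varepsilon)$ push steps and consecutive rounds of least squares computations in expectation.*

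Appendix E contains the proof, which uses Algorithm 1 with $r=\lceil15/\varepsilon\rceil$.

### 3.2 Scope of the Result

The linear bound of Liu and Lu is tight for their algorithm. Take $A=\mathbf 1^\top$, $c=0$ and $x>0$. Ties in their randomized ratio test have probability zero, so it makes $n-1$ primal pushes.

The primal pass does not use optimality. It therefore reduces any nonnegative solution of $Ax=b$ to a basic one in expected depth $O(n^\varepsilon)$.

A round of Algorithm 1 may solve many least squares problems at once, and we do not claim that their total number is below $n$. We also do not analyze bit lengths or rounding errors.

## 4 Conclusions and Discussions

We have shown that exact crossover has parallel depth below every fixed power of $n$. The result is asymptotic, and we have not implemented the algorithm. It remains open whether polylogarithmic depth is possible, whether the work can be bounded by a polynomial independent of $\varepsilon$, and whether randomness can be removed.

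## Appendix A. Proof of Proposition 1

Let $a_e$ be the rows of a basis matrix of $V$. Put
$$M(w,x)=\sum_e w_e\frac{a_ea_e^\top}{x_e^2},\qquad \Phi(x)=\tfrac12\max_{w\ge0,\ \sum w_e=D}\log\det M(w,x).$$
Comparison with constant weights gives $|\Phi(x)-\log\mathrm{vol}_V(x)|\le D\ell$.

Let $h=1/\lambda$ and repeat the following step $2\lambda^2$ times. By (F1), compute weights $w$ with $\sigma_e:=a_e^\top M(w,x)^{-1}a_e/x_e^2\le1+h^2$. Draw $\xi\sim N(0,M(w,x)^{-1})$ and put $g_e=a_e^\top\xi/x_e$. Replace $g$ by zero if $\|g\|_\infty>\ell$. Move to $x^+=x(\mathbf 1+\sqrt h\,g)$. The total depth is $\lambda^4\ell^{O(1)}$.

Let $\Delta_e=-\log(1+\sqrt h\,g_e)$. The vector $g$ is symmetric, and truncation has probability $e^{-\Omega(\ell^2)}$. Conditional on the past, Taylor expansion gives
$$\mathbb E\Delta_e=h\sigma_e/2+O(h^2\ell^4),\qquad |\Delta_e|\le2\ell\sqrt h .$$
Azuma's inequality now gives the coordinate bounds.

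By concavity of $\log\det$, we have $\Phi(x)\le\frac12\log\det M(w,x)+Dh^2/2$. By the Cauchy–Binet formula, $\frac12\log\det M(w,x)$ is convex in $\log x$, with gradient $(-w_e\sigma_e)_e$. Hence
$$\Phi(x^+)-\Phi(x)\ge\sum_ew_e\sigma_e\Delta_e-Dh^2/2 .$$
Since $\sum w_e=\sum w_e\sigma_e=D$, we have $\sum w_e\sigma_e^2\ge D$. The right side therefore has conditional mean at least $Dh/2-O(Dh^2\ell^4)$ and absolute value $O(D\ell\sqrt h)$. By Azuma's inequality, $\Phi$ increases in total by at least $\lambda D-O(D\ell^{3/2}\sqrt\lambda)$, except with probability $n^{-2}$. This gives the volume bound. ∎

## Appendix B. Proof of Proposition 3

Put
$$\beta=\ell^{-4},\qquad s=r(2\kappa+4),\qquad G=n^{1/(40s^2)},\qquad k=L\lfloor(1-\beta)d/L\rfloor .$$

**Step 1: layered descent.** Start from $x=\mathbf 1$ and $V_0=V$. For each layer $i=0,\dots,L-1$, do the following.

1. Draw $\lceil4Gk/L\rceil$ independent uniform coordinates. Before each draw, let $V'\subseteq V_i$ be the subspace on which the earlier draws of this layer vanish. Call $e$ *near* if $\max\{|v_e|/x_e:v\in V',\ \|v\|_x\le1\}\ge n^{-2}$. If fewer than $N/G$ coordinates are near at some draw, restart as described below. Otherwise let $Z_i$ consist of the first $k/L$ draws that were near when drawn. All prefixes are examined in parallel.
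2. Add to $x$ a standard Gaussian vector of $(V_i,\|\cdot\|_x)$, multiplied by $n^{-2}$.
3. Set $V_{i+1}=\{v\in V_i:v_{Z_i}=0\}$ and apply Proposition 1 in $V_{i+1}$.

Finish with one more perturbation as in item 2, in $V_L$.

To restart, rescale $x$ to $\mathbf 1$ and intersect $V'$ with the hyperplane where the near coordinates sum to zero. This leaves dimension at least $\beta d/2$. On this subspace, $\|v\|_2\le2\|v_{\rm near}\|_2$. If $v_{\rm near}\ge-\mathbf 1$, then $\|v_{\rm near}\|_1\le2n$, so every other coordinate has $|v_e|\le4/n$. Those coordinates are thus redundant. We delete them and begin again.

Each restart divides $N$ by at least $G$. There are therefore $O(1)$ restarts, and they lose a factor $\ell^{O(1)}$ in dimension. The total depth is $L\lambda^4\ell^{O(1)}=n^{13/r}\ell^{O(1)}$. The remaining computations are fast.

Consider a run that does not restart. Outside an event of probability $o(1)$, there are enough near draws, every descent succeeds, and each perturbation changes coordinates by factors in $[1/2,2]$. We restrict to this case, so that
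$$-2\lambda L\le\log x_e\le\lambda L .\tag{1}$$

Let $Z=Z_0\cup\dots\cup Z_{L-1}$. Each element of $Z$ is conditionally uniform on a set of at least $N/G$ coordinates. Thus
$$\Pr(\text{the ordered list }Z\text{ equals a given list})\le(G/N)^k.\tag{2}$$

Let $\Gamma_i$ be the Gram matrix of the functionals $v\mapsto v_q/x_q$, $q\in Z_i$, on $(V_i,\|\cdot\|_x)$ when $Z_i$ is chosen. Nearness gives $\det\Gamma_i\ge n^{-4|Z_i|}$. For the analysis, choose a set $Z_L$ of $d-k$ coordinates just before the last perturbation, maximizing $\det\Gamma_L$. By Cauchy–Binet, it satisfies the same bound. The coordinates in $B=Z\cup Z_L$ parametrize $V$. Write $i(q)=i$ for $q\in Z_i$.

**Step 2: layers determine scales.** Let $\phi_i=\log\mathrm{vol}_{V_i}$, using the basis dual to the coordinates $Z_i\cup\dots\cup Z_L$, and let $\phi_{L+1}=0$. Then $\phi_0(\mathbf 1)\ge0$. When $Z_i$ is chosen, the Schur complement formula gives
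$$\phi_{i+1}(x)=\phi_i(x)+\sum_{q\in Z_i}\log x_q+\tfrac12\log\det\Gamma_i .$$
For $i<L$, the next perturbation and descent increase $\phi_{i+1}$ by at least $(\lambda-\rho-1)\dim V_{i+1}$. The coordinates in $Z_i$ do not change after their perturbation. Since $\sum_{i=1}^L\dim V_i=\sum_{q\in B}i(q)$, the final point satisfies
$$\sum_{q\in B}\big(\log x_q+\lambda i(q)\big)\le O(L\rho d).$$
By Proposition 1, each summand is at least $-O(L\rho)$, and $L\rho=o(\lambda)$. So all but $o(d)$ elements of $B$ are *regular*, meaning that $|\log x_q+\lambda i(q)|\le\lambda$.

**Step 3: $B$ has nearly maximal volume.** Write $x=\mathbf 1+Mz$, where $M$ is a fixed basis matrix of $V$. For a set $B'$ of $d$ coordinates, let $\psi_{B'}(z)=|\det M_{B'}|/\prod_{e\in B'}x_e$.

Given the past and $Z_i$, the perturbed values $x_{Z_i}$ have density at most $\prod_{q\in Z_i}(2n^4/x_q)$ on our event. Hence, on the event that $B$ equals a given ordered list, the final $z$ has sub-probability density at most $(2n^4)^d\psi_B(z)$.

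Over the region (1), each $\psi_{B'}$ has integral at most $(3\lambda L)^d\le n^d$. Also $\mathrm{vol}_V\le\sum_{B'}\psi_{B'}$ by Cauchy–Binet. Summing over $B$ and $B'$ gives
$$\Pr(\mathrm{vol}_V(x)\ge t\,\psi_B)\le(2n^7)^d/t .$$
So we may assume $\mathrm{vol}_V(x)\le n^{8d}\psi_B$.

The map $v_B/x_B\mapsto v/x$ has singular values at least $1$, and their product is $\mathrm{vol}_V(x)/\psi_B$. At most $8\beta d$ of them exceed $\exp(\ell^5)$. Since $|Z_L|=O(\beta d)$, on a subspace of $V$ of codimension $O(\beta d)$ we have
$$\|v\|_x\le\exp(\ell^5)\,\|v_Z/x_Z\|_2 .\tag{3}$$

**Step 4: the affine map.** Apply (F2) to the map $v\mapsto(n\exp(\ell^5)\,v_Z/x_Z,\ v/x)$, keeping the whole first block. By (3), the leverage scores of the second block sum to $O(\beta d)$. We obtain a set $R$ of $O(\beta d\ell)$ coordinates such that
$$\|v\|_x\le2n\exp(\ell^5)\,\|v_Z/x_Z\|_2\qquad\text{on }V_R=\{v\in V:v_R=0\}.\tag{4}$$

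Write $\{v_Z/x_Z:v\in V_R\}=\ker Q$, where $Q$ has at most $|R|$ orthonormal rows. Apply (F2) to the columns of $Q$, with all probabilities at least $1/n$. This gives $Y\subseteq Z$ with $|Y|=O(\beta d\ell^2)$ and $Q_YQ_Y^\top\succeq I/(2n)$.

Put $W=Z\setminus Y$ and $\hat x_e=\exp\lceil\log x_e\rceil$. For $q\in W$, let $g^q\in V_R$ minimize $\|v_Y/\hat x_Y\|_2$ subject to $v_W$ being the $q$-th unit vector. The bound on $Q_Y$ and (4) show that $g^q$ exists, is unique, and satisfies $\|x_qg^q\|_x\le n^{O(1)}\exp(\ell^5)$. Define the chart map by
$$y\mapsto x+\sum_{q\in W}x_q(y_q-1)g^q .$$

Row $q$ equals $x_qy_q$. Let all rows not deleted in a restart be live, and put $\mathcal F=\emptyset$ and $p=n^{-1/r}$. Then (C1), (C3) and (C4) hold for any $U\subseteq W$.

The vectors $g^q$ depend only on the *unordered* set $Z$ and on $(R,Y,\hat x_Y)$. By (1), this triple has at most $\exp(O(\beta d\ell^3))\le e^k$ possible values.

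**Step 5: few terms share the largest scale.** Consider the vectors $(g_e^q)_{q\in W}$, one for each live row $e$. Take any $j\le\kappa$ of them and any $j-1$ elements of $W$. If their span contains a nonzero vector vanishing on these elements, unique up to scaling, put it in a family $\mathcal M$. Then $|\mathcal M|\le n^{2\kappa}$. The *cluster* of $c\in\mathcal M$ is
$$\{q\in W:\ |c_q|x_q\ge e^{-\lambda}\max_{q'}|c_{q'}|x_{q'}\}.$$

Let $t=\lceil k/(20s^2)\rceil$. We claim that, outside an event of probability $o(1)$, there are no $t$ disjoint sets of $s$ regular variables, each contained in a cluster.

Suppose such sets exist. Let $I$ be their union, let $c^1,\dots,c^t$ be the corresponding vectors, and let $q_j$ attain the maximum for $c^j$. Define
$$\theta_q=\min_{j:\,c^j_q\ne0}\log\big(|c^j_{q_j}|\,\hat x_{q_j}/|c^j_q|\big).$$
Every $q\in I$ has $\theta_q-\lambda-1\le\log x_q\le\theta_q$. By regularity, $\theta_q$ leaves at most four choices for $i(q)$.

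We count the ordered lists $Z$ for which this can happen. The numbers of choices are at most:

* $N^k/k!$ for the unordered set $Z$;
* $e^k$ for $(R,Y,\hat x_Y)$;
* $n^{(2\kappa+2)t}$ for the triples $(c^j,q_j,\hat x_{q_j})$;
* $2^k$ for $I$.

These choices determine every $\theta_q$. The number of compatible orderings is at most $(4k/L)^{st}(k-st)!\le(8/L)^{st}k!$. By (2), the probability in question is at most
$$(2eG)^k\big[n^{2\kappa+2}(8/L)^s\big]^t\le(2eG)^kn^{-t}=o(1).$$
This proves the claim.

A maximal disjoint family, together with the irregular variables, meets every $s$-subset of every cluster. It uses at most $st+o(d)\le k/(10s)$ variables. By (F3), we can compute a set of at most $k/5$ variables meeting all these subsets. Let $U$ be its complement in $W$. Then $|U|\ge d/2$, and each cluster has fewer than $s$ elements in $U$.

**Step 6: condition (C2).** Let the linear parts of a set $K$ of at most $\kappa$ live rows have rank $j$. Choose $j$ independent ones, and columns $q_1,\dots,q_j$ maximizing the absolute determinant. Let $f^1,\dots,f^j$ be the basis of their span that is dual to these columns.

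By Cramer's rule, $\|f^i\|=1$. Each $f^i$ is proportional to $(c_qx_q)_q$ for some $c\in\mathcal M$. Let $H(K)$ be the union of these $j$ clusters, intersected with $U$. The linear part of any $f\in\operatorname{span}K$ is $\sum_if_{q_i}f^i$. So (C2) holds with $\nu=\kappa e^{-\lambda}$. ∎

## Appendix C. Proof of Proposition 5

Here "feasible" alone means feasible with margin zero. For a placement $\pi$, let $v(\pi)_q$ be the least $t\ge0$ such that $y_q=t$ satisfies every inequality containing $q$ whose other variables are placed. If a variable is placed twice, its lower level counts.

Call an integer in $[0,n)$ *sparse* if its binary expansion has at most $r-1$ ones. There are $I=O(\ell^{r-1})$ sparse integers. Put $T=\lceil\ell^{r+4}\rceil$. A *random sequence* has independent uniform entries in $U$.

**Step 1: extending a placement.** The procedure Fit takes a feasible placement $\pi^0$, initial levels $\beta_{-1}$, a length $M'\le n$, and $\eta\in(0,1)$. For each sparse $i<M'$, it draws random sequences $\sigma^{i,1},\dots,\sigma^{i,T}$ of length $i$, and independent uniform numbers $u_{i,q}\in[0,1]$.

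We define vectors $\beta_i$, and a placement $\pi(\sigma)$ for each sequence $\sigma$, by induction on length. Start with $\pi(\emptyset)=\pi^0$. If $i$ is not sparse, let $\beta_i=\beta_{i-1}$. Otherwise let
$$\beta_{i,q}=(1+\eta u_{i,q})\max\Big\{\beta_{i-1,q},\ \max_{t\le T}v(\pi(\sigma^{i,t}))_q\Big\}.$$

Split a sequence $\sigma$ of length $i$ into consecutive blocks whose lengths are the powers of two in the binary expansion of $i$, in decreasing order. An appended element $q$ is *kept* if
$$v(\pi(\sigma'))_q\le\beta_{|\sigma'|,q}\tag{5}$$
for every concatenation $\sigma'$, in order, of at most $r-1$ of these blocks, including the empty one. In that case $\pi(\sigma q)$ adds $q$ to $\pi(\sigma)$ at level $\beta_{i,q}$. Otherwise $q$ is *dropped* and $\pi(\sigma q)=\pi(\sigma)$. The output levels are $\beta_{M'-1}$.

*Every $\pi(\sigma)$ is feasible.* Consider an inequality containing a newly kept $q$, with all its other variables placed. They receive their levels from $\pi^0$ or from at most $r-1$ blocks. Let $\sigma'$ concatenate those blocks. The tests (5) that an element faces in $\sigma'$ are among those it faces in $\sigma$, and its position in $\sigma'$ is no later. So these variables are placed in $\pi(\sigma')$, at levels no higher than in $\pi(\sigma)$. The inequality then follows from (5).

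*Each entry of a fresh random sequence is dropped with probability at most $I/T$.* It faces at most $I$ tests. In each test, $\sigma'$ and the $T$ samples of its length are independent and identically distributed. The map $\pi$ on that length depends only on randomness drawn for smaller lengths. By symmetry, the test fails with probability at most $1/(T+1)$.

Fit is fast. The sequences $\sigma'$ needed to process a given sequence are concatenations of at most $r-1$ of its dyadic blocks, so there are polynomially many. We process all of them in order of their $I$ possible lengths.

**Step 2: doubling with strict blocking.** Let $M=2^J$ be the largest power of two for which the samples used below number at most $p|U|$. Then $M\ge p|U|/\ell^{O(1)}$ and $J=O(\ell)$. Let $\mu_j=n^{-Cj}$ for a large constant $C$.

We construct levels $b^j$ and a rule $K_j$ that keeps some entries of any sequence $\sigma$ of length $2^j$. They will satisfy:

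* **(a)** the entries kept by $K_j$, placed at levels $b^j$, form a feasible placement $\pi_j(\sigma)$;
* **(b)** at $b^j$, every sum of a subset of the terms of an inequality differs from $1$ by at least $\mu_j$.

Start with $b^0=0$, and let $K_0$ keep its single entry.

For a sequence $\sigma$ of length $2^j$, let $\mathrm{Fit}_\sigma$ be Fit with inputs $\pi_j(\sigma)$, $b^j$, $2^j$ and $\eta_j=\mu_j/(100I)$. Use one fresh set of random choices, shared by all $\sigma$. Let $\beta(\sigma)$ be its output levels. Draw $T$ further random sequences $\sigma^1,\dots,\sigma^T$ of length $2^j$, and fresh uniform $u_q\in[0,1]$. Set
$$b^*=\max_t\beta(\sigma^t),\qquad b^{j+1}_q=\Big(1-\frac{\mu_j(1+u_q)}8\Big)b^*_q .$$
Add to the output list the at most $IT$ sample placements of each $\mathrm{Fit}_{\sigma^t}$.

To define $K_{j+1}$, consider an entry $q$ of one half of a sequence, and let $\sigma$ be the other half. Keep $q$ if $K_j$ keeps it in its own half, $\mathrm{Fit}_\sigma$ keeps it when run on that half, and $\beta(\sigma)_q\le b_q^*$.

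For (a), take an inequality whose support is kept. If it holds at $b^j$, its left side at $b^*\ge b^j$ is at least $1+\mu_j$ by (b). Otherwise its left side at $b^j$ is at most $1-\mu_j$. Split its support into parts $S_1,S_2$ kept in the two halves. The two runs of Fit give
$$\sum_{S_1}a_qb^j_q+\sum_{S_2}a_qb^*_q\ge1,\qquad \sum_{S_1}a_qb^*_q+\sum_{S_2}a_qb^j_q\ge1 .$$
Adding these shows that the left side at $b^*$ is again at least $1+\mu_j$. Since $(1-\mu_j/4)(1+\mu_j)\ge1$, the inequality holds at $b^{j+1}$.

For (b), a sum below $1/2$ at $b^*$ stays below $1/2$. Any other sum has a term of size at least $1/(2r)$, so it lands within $\mu_{j+1}$ of $1$ with probability $O(n^{-C})$. A union bound gives (b) at all stages with probability $1-o(1)$.

By symmetry, the test $\beta(\sigma)_q\le b^*_q$ fails with probability at most $1/(T+1)$ on a fresh random sequence. Each doubling therefore adds at most $(I+1)/T$ to the expected fraction dropped. So $K_J$ drops $O(M\ell^{-4})$ entries in expectation.

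At stage $j$, we run $\mathrm{Fit}_\sigma$ in parallel for every dyadic block $\sigma$ of length $2^j$ of every sample that will be needed. The construction is thus fast, and the list has at most $JIT^2$ placements.

**Step 3: margins.** Fix a run $\mathrm{Fit}_{\sigma^t}$ at stage $j$. Consider all left sides in which each variable takes a level from $0,b^j,\beta_0,\dots,\beta_{i-1}$. Suppose they are all at distance at least $\theta$ from $1$. Initially this holds with $\theta=\mu_j$.

For a sparse $i$, allow the levels $\beta_i$ as well. If every new term of a left side is below $\theta/(4r)$ before multiplication by $1+\eta_ju_{i,q}$, that side stays at distance $\theta/2$ from $1$. Otherwise it is conditionally uniform on an interval of length at least $\eta_j\theta/(4r)$. By a union bound, the new distance is at least $\theta\eta_jn^{-C}$, except with probability $1/n$.

After $I$ steps the distance is still moderate. Let $\theta$ be a common moderate bound for all these runs. Every listed placement is then feasible with margin $\theta$, which proves item 1.

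Let $v_q^*$ be the maximum of $v(\pi)_q$ over the list. If $b^j\le v^*$, then $b^*\le(1+\eta_j)^Iv^*$, and hence $b^{j+1}\le(1-\mu_j/16)v^*$. Put $b=b^J$. If $b_q>0$, take the placement and inequality attaining $v^*_q$. Its other terms sum to less than $1$, hence to at most $1-\theta$. Its left side at $y_q=b_q$ is therefore at most $1-\theta\mu_J/16$. This proves item 2 with $\mu=\theta\mu_J/16$.

**Step 4: the family $\mathcal F^*$.** Let $\mathcal H$ be the hypergraph of supports of inequalities violated at $b$. By (b), all other inequalities hold with margin $\mu$.

Put $p^*=M/(2|U|)$, and let $R$ contain each variable independently with probability $p^*$. Except with probability $e^{-\Omega(M)}$, we can couple $R$ to lie inside a fresh random sequence of length $M$. By (a), the dropped entries cover all edges of $\mathcal H$ inside that sequence. Markov's inequality shows that, with probability $1-o(1)$ over the algorithm, the expected vertex cover number of $\mathcal H[R]$ is at most $M\ell^{-3}$.

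Consider the LP that minimizes $\sum_X(p^*)^{|X|}z_X$ subject to $z\ge0$ and $\sum_{\emptyset\ne X\subseteq S}z_X\ge1$ for all $S\in\mathcal H$. Let $\gamma$ be its value. Its dual gives weights $\alpha_S\ge0$ of total $\gamma$, with $\sum_{S\supseteq X}\alpha_S\le(p^*)^{|X|}$ for all nonempty $X$.

Give each edge $S\subseteq R$ the weight $\alpha_S/(p^*)^{|S|}$. Conditional on $S\subseteq R$, the edges meeting $S$ have expected total weight at most
$$\sum_{\emptyset\ne X\subseteq S}(p^*)^{-|X|}\sum_{S'\supseteq X}\alpha_{S'}\le2^r .$$
Retain the edges for which this total is at most $2^{r+1}$, and divide their weights by $2^{r+1}$. The result is a fractional matching of expected size at least $\gamma/2^{r+2}$. Hence $\gamma=O(M\ell^{-3})$.

Rounding at $z_X\ge2^{-r}$ gives an integral solution of weight at most $2^r\gamma$. The integral problem is weighted vertex cover with edges of size at most $2^r$. So (F3) finds a family $\mathcal F^*$ satisfying items 3 and 4. ∎

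## Appendix D. Proof of Proposition 6

We use two observations. First, members of $\mathcal F$ have size at least two. A polylogarithmic loss in (C4) can therefore be repaired by dividing $p$ by a polylogarithmic factor.

Second, we may *perturb* a chart. Choose $y^0$ uniformly with $\|y^0-\mathbf 1\|_\infty\le\tau/(4n)$, and take $y/y^0$ as the new coordinates. For any list of $n^{O(1)}$ affine functions fixed in advance, this gives $|f(\mathbf 1)|\ge\tau\|f\|$ with probability $1-o(1)$, after dividing $\tau$ by $n^{O(1)}$. It preserves (C1)–(C4), and every existing bound $f(\mathbf 1)\ge\tau\|f\|$, with the new $\tau$. Below we reuse $\tau$ for successively smaller moderate numbers, and $\nu$ for successively larger negligible ones.

**Step 1: making single pushes feasible.** Perturb for all functions $f-(f_q/g_q)g$ with $f,g\in E$ and $g_q\ne0$. For $q\in U$, let $g^q$ minimize $f(\mathbf 1)/f_q$ over live rows with $f_q>0$. By (C1) and the presence of the pivot, the minimum $t_q$ lies in $[\tau,1]$.

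Mark each variable with probability $1/2$. Let $U_1$ consist of the marked $q\in U$ for which no other element of $H(\{g^q\})$ is marked. With constant probability, $|U_1|=\Omega(|U|)$. Introduce coordinates
$$y'_q=g^q(y)/g^q(\mathbf 1)\quad(q\in U_1),\qquad y'_q=y_q\quad(q\notin U_1).$$
The Jacobian has entries of absolute value at most $1/\tau$. Its $U_1\times U_1$ block has diagonal entries $1/t_q$ and negligible off-diagonal entries. Inverting gives, for $q\in U_1$,
$$y_q-1=t_q(y'_q-1)+O(n/\tau)\,\|(y'-\mathbf 1)_{W\setminus U_1}\|_\infty+O(\nu)\,\|y'-\mathbf 1\|_\infty.\tag{6}$$

Take $g^q$ as the pivot of $q\in U_1$. Restrict $\mathcal F$ to subsets of $U_1$, and remove the pivots of $U\setminus U_1$ from $E$. The number of live non-pivot rows does not increase.

Norms change by factors of at most $\exp(\ell^{O(1)})$, so (C1) persists, and (C2) persists by (6). Take a sufficiently small moderate tolerance. A point that is admissible in the new coordinates and satisfies the new pivots is then admissible in the old coordinates, by (6). It also satisfies the removed pivots. So (C3) persists.

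Write $f^S$ for $f$ with the variables in $S$ set to zero. We claim that, in the new chart,
$$f^{\{q\}}(\mathbf 1)\ge\tau\|f^{\{q\}}\|\qquad(f\in E,\ q\in U_1).\tag{7}$$
Indeed, $D=f-(f_q/g^q_q)g^q$, with coefficients taken in the old coordinates, is nonnegative at $\mathbf 1$ by the choice of $g^q$. The perturbation gives $D(\mathbf 1)\ge\tau\|D\|$. Since $D$ does not involve $y_q$, its coefficient of $y'_q$ is negligible relative to $\|D\|$, by (6). Deleting this term gives $f^{\{q\}}$, which proves (7).

Rename $U_1$ and $y'$ as $U$ and $y$. Perturb again so that $|f^S(\mathbf 1)|\ge\tau\|f^S\|$ for all $f\in E$ and $|S|\le r$.

**Step 2: a covering system.** For a live non-pivot row $f$, let $T_f\subseteq U$ index its $r$ largest coefficients on $U$ in absolute value. Let $H_f=T_f\cup H(K)$, where $K$ consists of $f$ and the pivots of $T_f$. For every $S\subseteq U$ with $|S|\le r$, condition (C2) gives
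$$|f_q|\le\nu\|f^{T_f}\|\le\nu\|f^S\|\qquad(q\in U\setminus H_f).\tag{8}$$
Let $H_f^+$ and $H_f^-$ be the parts of $H_f$ with positive and negative coefficients.

Add all $r$-subsets of all $H_f$ to $\mathcal F$. This adds $O(np^r)=O(1)$ to $w_p(\mathcal F)$. Form a covering system from two kinds of inequalities, scaled to have right side $1$:

* $\sum_{q\in S}f_qy_q\ge-f^S(\mathbf 1)$, whenever $S\subseteq H^+_f$, $|S|\le r$ and $f^S(\mathbf 1)<0$;
* $\sum_{q\in S}y_q\ge r$, for $S\in\mathcal F$.

By (C1) and (7), all supports have size at least two. Apply Proposition 5, and put $\tau'=\mu\tau/(4n)$.

Suppose that $0\le y\le(1+\tau')\mathbf 1$ and that $X=\{q:y_q<1-\tau'\}\subseteq U$. For $S\subseteq H_f^+$ with $|S|\le r$, (8) gives
$$f(y)=\sum_{q\in S}f_qy_q+f^S(\mathbf 1)+\sum_{q\in(X\cap H_f)\setminus S}f_q(y_q-1)+\zeta,\qquad|\zeta|\le\frac\mu4|f^S(\mathbf 1)|.\tag{9}$$

**Step 3: the new chart.** Any given $j$ variables all lie in $\Sigma$ with probability at most $p^j$. Hence the family $\mathcal F'=\{S\setminus\Sigma:S\in\mathcal F\}$ satisfies
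$$\mathbb E\,w_p(\mathcal F')\le w_{2p}(\mathcal F)=O(p|U|/\ell).$$
Discard from $U$ the set $\Sigma$ and all singletons of $\mathcal F'\cup\mathcal F^*$. With probability $1-o(1)$, at least half of $U$ remains, and $w_p(\mathcal F')\le p|U|$.

By item 2 of Proposition 5, one listed placement $\pi$ serves a $1/\ell^{O(1)}$ fraction $U_2$ of the remaining variables. That is, each $q\in U_2$ has $b_q=0$ or is blocked by $\pi$ at level $b_q$. The blocking inequality is of the first kind, since otherwise $\{q\}\in\mathcal F'$. Call its pair $(f,S)$ the *witness* of $q$.

Mark each variable afresh with probability $1/2$. Let $U'$ consist of the marked $q\in U_2$ for which either $b_q=0$, or the witness has all of $S$ marked and none of $H_f^-$ marked. With constant probability, $|U'|=\Omega(|U_2|)$.

Let $\Sigma_0$ be the set of marked variables that $\pi$ places below $1$. Fix these at their levels, and fix the rest of $\Sigma$ at $1$. The new chart has coordinates $W\setminus\Sigma$ and variable set $U'$. Its live rows are the pivots of $U'$ and the old live non-pivot rows with $H_f\cap\Sigma\ne\emptyset$. These include all witnesses, since their supports have size at least two. Its family consists of the members of $\mathcal F'\cup\mathcal F^*$ that lie in $U'$ and have size at least two. Its tolerance is $\tau'$.

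Each non-pivot row stays live with probability $O(p)$. Markov's inequality gives the stated reduction. Condition (C4) follows after lowering $p$.

**Step 4: the remaining conditions.**

*(C1).* The set $\Sigma_0$ contains no member of $\mathcal F$, because $\pi$ is feasible. In particular, $S=\Sigma_0\cap H_f^+$ has fewer than $r$ elements. At the new base point, the second sum in (9) is nonnegative. If $f^S(\mathbf 1)<0$, the first sum is at least $(1+\mu)|f^S(\mathbf 1)|$. In either case the value of $f$ is at least $\frac\mu2|f^S(\mathbf 1)|\ge\tau'\|f^S\|$, and $\|f^S\|$ bounds the new norm of $f$.

*(C2).* Let $K$ be a set of at most $\kappa$ live rows. In the old chart, consider sequences of distinct variables such that $q_{i+1}\in H(K_i)$, where $K_i$ consists of $K$ and the pivots of $q_1,\dots,q_i$. There are $O(1)$ such sequences of length $r(\kappa+2)$, and each lies in $\Sigma$ with probability at most $n^{-\kappa-2}$. With probability $1-o(1)$, none does, for any $K$.

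Take a maximal such sequence $S=(q_1,\dots,q_j)$ within $\Sigma$. Then $H(K_j)\cap\Sigma\subseteq S$. For $f\in\operatorname{span}K$, we have $f^S\in\operatorname{span}K_j$. Its coefficients on $U\setminus H(K_j)$, which contains $\Sigma\setminus S$, are at most $\nu\|f^S\|$ in absolute value. So $\|f^S\|$ equals the new norm of $f$, and $H(K_j)\cap U'$ is a valid new $H(K)$.

*(C3).* Take an admissible point of the new chart that satisfies its live rows. Extend it by the fixed values to a point $y$, and define $X$ as in (9).

The set $X$ contains no $S\in\mathcal F$. Otherwise $S\setminus\Sigma$ would be empty, a discarded singleton, or a member of the new family, and each case is excluded. So $y$ is admissible in the old chart, and $|X\cap H_f|<r$ for every old live non-pivot row $f$. Also $y\ge0$, so the old pivots hold.

Next, $y_q\ge b_q$ for every $q\in U'$. If $b_q>0$, let $(f,S)$ be its witness. The variables of $H_f^-$ are unmarked, so they lie outside $X$, and the second sum in (9) is nonpositive. The variables of $S\setminus\{q\}$ are at or below their levels in $\pi$. If $y_q<b_q$, blocking would therefore give $f(y)\le-\frac{3\mu}4|f^S(\mathbf 1)|<0$. This is impossible, since $f$ is live.

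Finally, let $f$ be an old live non-pivot row that is no longer live. Put $S=X\cap H_f^+$, which lies in $U'$. The second sum in (9) is nonnegative, so $f(y)\ge0$ if $f^S(\mathbf 1)\ge0$. Otherwise $(f,S)$ is an inequality of the covering system. By admissibility and the removal of singletons, $S$ contains no member of $\mathcal F^*$. The inequality thus holds with margin $\mu$ at $b$, and hence at $y$. Again (9) gives $f(y)\ge0$.

All old live rows hold at $y$, so all rows do. ∎

## Appendix E. Proof of Theorem 7

Let $r=\lceil15/\varepsilon\rceil$. If $n$ is below a constant depending on $r$, use only the single pushes of step 1. Otherwise run Algorithm 1. Each attempted block push is abandoned if it exceeds its stated resource bounds or meets an undefined operation.

**Correctness.** Every accepted update keeps $z$ nonnegative, changes it by a vector of $\mathcal L$, and preserves its zeros. So $(x,s)$ remains feasible and complementary.

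At termination, $V(x)=\{0\}$ means that the columns in $\operatorname{supp}x$ are independent. Since $A$ has full row rank, $V(s)=\{0\}$ means that the columns in $D=\{i:s_i=0\}$ have rank $m$. Complementarity gives $\operatorname{supp}x\subseteq D$. Any basis $B$ with $\operatorname{supp}x\subseteq B\subseteq D$ has $x$ and $s$ as its basic solutions, and is therefore optimal.

**Depth.** Start from $\kappa=r+1$ and apply the map $\kappa\mapsto\kappa+r(\kappa+2)$ a total of $r+1$ times. Use the resulting constant as the order in Proposition 3.

Suppose $d\ge n^{4/r}$. With probability $\Omega(1)$, Proposition 3 and all $r+1$ applications of Proposition 6 succeed. Throughout, $|U|\ge d/\ell^{O(1)}\ge n^{3/r}$. The final number of live non-pivot rows is at most $n(\ell n^{-1/r})^{r+1}<1$.

By (C4) and the Chernoff and Markov inequalities, the final set $X$ has size at least $p|U|/2$ with probability $1-o(1)$. It contains no member of $\mathcal F$. The point that is $0$ on $X$ and $1$ elsewhere is thus admissible and satisfies every live row. By (C3), its image lies in $P(V(z))$. The pivots of $X$ vanish there and are linearly independent. So the dimension falls by at least
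$$|X|\ge d\,n^{-1/r}/\ell^{O(1)} .$$

The dimension never increases. It therefore drops below $n^{4/r}$ after $n^{1/r}\ell^{O(1)}$ attempts in expectation, each of depth $n^{13/r}\ell^{O(1)}$. At most $n^{4/r}$ fast single pushes finish each pass, and the basis extension is fast. The expected depth is $n^{14/r}\ell^{O(1)}=O(n^\varepsilon)$, which also implies termination with probability one. ∎
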